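\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{maintheorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\aD}{\alpha^{\Delta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Polytope Bias Estimation for ReLU layers:\\ Limits in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The polytope bias estimation of Haider, Ehler, and Balazs uses the convex hull of the weight vectors to find a bias below which a ReLU layer is injective. We ask what it returns for a randomly initialized layer in high dimensions. The answer is a universal constant. For $m$ independent uniform unit vectors in $\RR^n$ with $m/n\to\infty$ and $m=e^{o(n)}$, every entry of the estimate converges to $-1/\sqrt2$, although the maximal constant bias on the sphere is positive. In geometric terms, the star of every vertex of the random polytope has angular radius tending to $135^\circ$. For exponential widths we identify the limit by a variational formula, show that it is not monotone in the width, and locate the threshold for certifying zero bias at $m=2^{n/2+o(n)}$. Finally, we construct an open set of frames with only $n(n+3)/2$ elements on which the estimate is positive. Their polar polytopes have only obtuse dihedral angles.
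\end{abstract}

\section{Introduction}
A \emph{ReLU layer} with weight vectors $\Phi=(\phi_i)_{i=1}^m\subset\RR^n$ and bias $\alpha\in\RR^m$ is the map
\[
C_\alpha(x)=\big(\max(0,\ip{x}{\phi_i}-\alpha_i)\big)_{i=1}^m .
\]
Whether $x$ can be recovered from $C_\alpha(x)$ depends on the neurons that are active at $x$, that is, those with $\ip{x}{\phi_i}\ge\alpha_i$. Following \cite{HEB24}, we call $\Phi$ \emph{$\alpha$-rectifying} on a set $K$ if the active weight vectors span $\RR^n$ for every $x\in K$. On the closed unit ball $\BB$ this is equivalent to the injectivity of $C_\alpha$. On the unit sphere $\Sp$ it implies injectivity for all strictly smaller biases \cite[Section 2.1]{HEB24}.

To verify this property, Haider, Ehler, and Balazs proposed the \emph{polytope bias estimation} (PBE) \cite{HEB23,HEB24}. Suppose that the $\phi_i$ are unit vectors whose convex hull $P_\Phi$ has the origin in its interior. The cones over the facets of $P_\Phi$ cover $\RR^n$, and the vertices of each facet span $\RR^n$. It therefore suffices to keep each neuron active on the cones over its own facets. The largest bias that does so on $\Sp$ is
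\begin{equation}\label{eq:pbe}
\aD_i=\min\big\{\ip{x}{\phi_i}:\ x\in\Sp\cap\operatorname{cone}(F),\ F\text{ a facet of }P_\Phi,\ \phi_i\in F\big\}.
\end{equation}
On $\BB$ the estimate is $\min\{0,\aD_i\}$. A natural benchmark is the \emph{maximal constant bias} $\alpha_c$, the largest number such that $\Phi$ is $(\alpha_c,\dots,\alpha_c)$-rectifying on $\Sp$.

In \cite[Section 3.2]{HEB24} the PBE is expected to perform well when the weight vectors are evenly spread. The standard way to spread them is to draw them independently and uniformly from $\Sp$, which is Gaussian initialization followed by weight normalization. The aim of this paper is to find out which bias the PBE then returns. One might guess that the answer either approaches $\alpha_c$ as the redundancy $m/n$ grows or collapses to the trivial value $-1$ as the dimension grows. Both guesses are wrong, as the following summary of our results shows.

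\begin{maintheorem}
Let $\Phi$ consist of $m=m(n)$ independent uniform points on $\Sp\subset\RR^n$, and let $n\to\infty$. The following holds, with all limits in probability.
\begin{enumerate}[(i)]
\item If $m/n\to\infty$ and $m=e^{o(n)}$, then
\[
\max_{i}\Big|\aD_i+\frac1{\sqrt2}\Big|\to0,\qquad\text{whereas}\qquad \alpha_c\sim\sqrt{\frac{2\log(m/n)}{n}}.
\]
The bound $\max_i\aD_i\le-1/\sqrt2+o(1)$ holds for all $3n\le m=e^{o(n)}$ (Prop.~\ref{prop:ac}, Thms.~\ref{thm:I}, \ref{thm:II}).
\item If $m^{1/n}\to(1-\eta^2)^{-1/2}$ with $0<\eta<1$, then $\alpha_c\to\eta$ and $\aD_i\to\Lambda(\eta)$ for each fixed $i$, where $\Lambda$ is given by a variational formula. It equals $2\eta^2-1$ for $\eta\ge1/2$, equals $-\sqrt{(1-\eta)/2}$ at the points $\eta=1/(1+\sqrt k)$, $k\in\mathbb N$, and is not monotone (Thm.~\ref{thm:exp}, Prop.~\ref{prop:Lambda}).
\item The threshold for the PBE to certify zero bias is $m=2^{n/2+o(n)}$ (Cor.~\ref{cor:threshold}).
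\end{enumerate}
In contrast, for all $n\ge2$ and $m\ge n(n+3)/2$ there is a non-empty open set of frames in $\Sp^m$ for which all entries of $\aD$ are positive (Thm.~\ref{thm:acute}).
\end{maintheorem}

The idea behind the constant in (i) is the following. At these widths $P_\Phi$ contains a ball of radius about $\alpha_c$. A point on a facet at $\phi_i$ that leans towards $-\phi_i$ must clear this ball, so its component orthogonal to $\phi_i$ is at least about $\alpha_c$. On the other hand, the bulk of the polytope reaches only about $\alpha_c$ in the direction $-\phi_i$. This limits the angle to $90^\circ+45^\circ$. Both bounds are nearly attained by averaging about $\alpha_c^{-2}$ of the vertices \emph{farthest} from $\phi_i$. We show that these vertices share a facet with $\phi_i$.

\subsubsection*{Related work}
The PBE was introduced for the ball in \cite{HEB23} and extended to bounded domains in \cite{HEB24}. We know of no earlier asymptotic result on its value. The true injectivity threshold of Gaussian layers with zero bias was bounded by Puthawala et al.~\cite{Put}, predicted to be near $m=6.698\,n$ by Maillard et al.~\cite{Mai}, and characterized by Xie \cite{Xie}, who places it below $7n$. Part (iii) shows that the PBE misses this threshold by an exponential factor.

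The closest work on random polytopes is by Bonnet and O'Reilly \cite{BO}, who determine the heights of the facets of $P_\Phi$. Our Proposition \ref{prop:ac} is a small variation of their inradius estimate. Calka and Dadoun \cite{CD} study the support function of high-dimensional Poisson polytopes, and Irlbeck, Kabluchko, and M\"uller \cite{IKM} study the shape of the typical Poisson--Voronoi cell. Donoho and Tanner \cite{DT} determine how many vertices of a Gaussian polytope typically span a face. The quantity \eqref{eq:pbe} depends instead on the most extreme face at a given vertex.

Our probabilistic tools are standard. We use Gordon's theorem \cite{Gor}, Gaussian width estimates in the manner of \cite{Sto,CRPW}, and a second moment argument modeled on subgraph counts in random graphs \cite{Bol}. The last statement of the theorem is closest in spirit to the work of Adiprasito, Avvakumov, and Karasev \cite{AAK}. They construct centrally symmetric inscribed polytopes with $e^{O(\sqrt n\log n)}$ vertices in which antipodal vertices have disjoint stars. Our construction is different and is not centrally symmetric.

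\subsubsection*{Outline}
Section \ref{sec:frames} contains two elementary inequalities for facets and the asymptotics of the maximal constant bias. Section \ref{sec:interplay} determines the limit of the PBE for random frames, first at subexponential and then at exponential width. Section \ref{sec:acute} constructs frames of quadratic size with a positive estimate. Two computations are deferred to the appendix.

\section{Frames and Their Inscribing Polytopes}\label{sec:frames}
Throughout, $\Phi=(\phi_i)_{i\in I}\subset\Sp\subset\RR^n$ with $I=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean norm. We put
\[
r(\Phi)=\min_{x\in\Sp}\max_{i\in I}\ip{x}{\phi_i}.
\]
The frame is \emph{omnidirectional} if $r(\Phi)>0$. In this case $r(\Phi)$ is the radius of the largest ball around the origin inside $P_\Phi$, and $\aD$ is defined by \eqref{eq:pbe}. Otherwise we set $\aD_i=-1$.

If $\Phi$ is \emph{full-spark}, meaning that any $n$ of its elements form a basis, then $\alpha_c$ is the minimum over $x\in\Sp$ of the $n$-th largest of the numbers $\ip{x}{\phi_i}$. In particular, $\alpha_c\le r(\Phi)$.

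\subsection{Points on a facet}
For $v\in\Sp$ and $y\neq0$ we write $\cos(y,v)=\ip{y}{v}/\|y\|$. Thus $\aD_i$ is the minimum of $\cos(y,\phi_i)$ over the \emph{star} of $\phi_i$, the union of the facets containing $\phi_i$. We will repeatedly decompose $y=-tv+w$ with $w\perp v$ and use that
\begin{equation}\label{eq:cos}
\cos(y,v)=-\big(1+\|w\|^2/t^2\big)^{-1/2}\qquad\text{if }t>0.
\end{equation}

\begin{lemma}\label{lem:facet}
Let $a,v\in\Sp$ and $y=-tv+w\in\BB$ with $w\perp v$. If $\ip{a}{v}=\ip{a}{y}=h$ and $0<r\le h<1$, then
\[
(i)\quad\cos(y,v)\ge2r^2-1,\qquad\qquad(ii)\quad\|w\|\ge\frac{r(1+t)}{\sqrt{1-r^2}}.
\]
\end{lemma}
\begin{proof}
Both $v$ and $y$ make an angle of at most $\arccos r$ with $a$, which gives (i). For (ii), note that $0\le h(1+t)=\ip{a}{w}\le\sqrt{1-h^2}\,\|w\|$.
\end{proof}

Taking for $a$ the outer unit normal of a facet, we find that every omnidirectional frame satisfies
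\begin{equation}\label{eq:double}
\aD_i\ge2r(\Phi)^2-1\qquad\text{for all }i\in I.
\end{equation}

\subsection{Random frames}
A \emph{random frame} consists of $m=m(n)$ independent uniform points on $\Sp$. It is almost surely full-spark. All asymptotic statements refer to $n\to\infty$, and ``w.h.p.'' means with probability tending to one.

By Wendel's theorem \cite{Wen}, a random frame fails to be omnidirectional with probability $2^{1-m}\sum_{j<n}\binom{m-1}{j}$. This tends to zero for $m\ge3n$.

Let $\sigma(u)$ be the normalized measure of a cap $\{x\in\Sp:\ip{x}{a}\ge u\}$. A coordinate of a uniform point has density proportional to $(1-s^2)^{(n-3)/2}$, with a normalizing constant of order $\sqrt n$. We use the standard bounds
\begin{equation}\label{eq:cap}
c\big(1-(u+n^{-1/2})^2\big)_+^{n/2}\le\sigma(u)\le(1-u^2)^{(n-1)/2},\qquad0\le u\le1,
\end{equation}
where $c>0$ is an absolute constant.

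\begin{proposition}[Maximal constant bias]\label{prop:ac}
Let $\Phi$ be a random frame with $m/n\to\infty$ and $\log m=O(n)$. Define $\eta_n\in(0,1)$ by $(1-\eta_n^2)^{n/2}=n/m$. Then $\alpha_c/\eta_n\to1$ in probability. In particular, $r(\Phi)\ge(1-\varepsilon)\eta_n$ w.h.p.~for every $\varepsilon>0$.
\end{proposition}
\begin{proof}
The assumptions imply that $n\eta_n^2\to\infty$ and that $\eta_n$ is bounded away from one. Fix a small $\varepsilon>0$ and put $u_\pm=(1\pm\varepsilon)\eta_n$. By \eqref{eq:cap} and Bernoulli's inequality, for large $n$,
\[
\sigma(u_+)\le(n/m)^{(1+\varepsilon)(n-1)/n}=o(n/m),\qquad\sigma(u_-)\ge c\,(n/m)^{1-\varepsilon}.
\]
By Markov's inequality, a fixed $x\in\Sp$ has w.h.p.~fewer than $n$ coefficients $\ip{x}{\phi_i}\ge u_+$. Hence $\alpha_c<u_+$ w.h.p.

If $\alpha_c<u_-$, we can delete $n-1$ elements so that the convex hull of the rest does not contain $u_-\BB$. This hull then has a facet at signed distance less than $u_-$ from the origin. The facet is spanned by $n$ elements, and the remaining $m-2n+1$ elements avoid one of the two open caps cut off by it, of measure at least $\sigma(u_-)$. Therefore, for large $n$,
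\[
\PP(\alpha_c<u_-)\le2\binom mn^2\big(1-\sigma(u_-)\big)^{m-2n+1}\le2\exp\Big(2n\log\frac{em}n-\frac c2\,n\Big(\frac mn\Big)^{\varepsilon}\Big)\to0.\qedhere
\]
\end{proof}

For $m=e^{o(n)}$ we have $\eta_n\sim\sqrt{2\log(m/n)/n}\to0$. In this range \eqref{eq:double} only says that $\aD_i\ge-1+o(1)$.

\section{Interplay of Width and Estimated Bias}\label{sec:interplay}
Proposition \ref{prop:ac} tells us which constant bias a random frame tolerates. We now compare this with what the PBE is able to certify.
\begin{center}
\textit{\textbf{Q1:} Given the width $m$, which bias does the PBE return for a random frame?}
\end{center}

\subsection{Subexponential width}
The two halves of the answer need different assumptions, so we state them separately.

\begin{theorem}[Universal limit I]\label{thm:I}
Let $\Phi$ be a random frame with $3n\le m=e^{o(n)}$, and let $\varepsilon>0$. Then w.h.p.~$\aD_i\le-1/\sqrt2+\varepsilon$ for all $i\in I$.
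\end{theorem}

\begin{theorem}[Universal limit II]\label{thm:II}
Let $\Phi$ be a random frame with $m/n\to\infty$ and $m=e^{o(n)}$, and let $\varepsilon>0$. Then w.h.p.~$\aD_i\ge-1/\sqrt2-\varepsilon$ for all $i\in I$.
\end{theorem}

Both proofs use the same model. Fix $i\in I$, condition on $v=\phi_i$, and put $M=m-1$. For $j\ne i$ write
\[
\phi_j=Z_j/\|Z_j\|,\qquad Z_j=-\gamma_jv+g_j,\qquad g_j\perp v,
\]
where the $Z_j$ are independent standard Gaussian vectors. The vector $\gamma\in\RR^M$ and the $(n-1)\times M$ matrix $\Gamma$ with columns $g_j$ are standard Gaussian and independent of each other.

We call an event \emph{overwhelming} if it fails with probability at most $e^{-cn}$ for large $n$, where $c>0$ may depend on fixed tolerances. Since $m=e^{o(n)}$, it suffices to show that each claim is overwhelming for our fixed $i$.

We need two classical facts. First, a $1$-Lipschitz function of a standard Gaussian vector deviates from its mean, or from its median, by more than $u$ with probability at most $2e^{-u^2/2}$. In particular, for fixed $\kappa>0$ the event
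\begin{equation}\label{eq:norms}
\big|\|Z_j\|-\sqrt n\big|\le\kappa\sqrt n\quad\text{and}\quad|\gamma_j|\le\kappa\sqrt n\qquad\text{for all }j\ne i
\end{equation}
is overwhelming. Second, for a closed set $T$ of unit vectors in $\RR^M$, let $\omega(T)=\EE\max_{z\in T}\ip{\xi}{z}$, where $\xi$ is standard Gaussian. Gordon's theorem \cite{Gor}, see also \cite[Section 3]{CRPW}, states that
\begin{equation}\label{eq:gordon}
\PP\Big(\min_{z\in T}\|\Gamma z\|\le\sqrt{n-2}-\omega(T)-u\Big)\le e^{-u^2/2},\qquad u>0.
\end{equation}
By independence, we may apply it to sets $T$ that depend on $\gamma$.

\begin{proof}[Proof of Theorem \ref{thm:I}]
Let $\xi_1$ be standard normal with density $p$, and put
\[
Q(\tau)=\PP(\xi_1>\tau),\qquad H(\tau)=\EE\big[\xi_1^2\,1_{\{\xi_1>\tau\}}\big]=Q(\tau)+\tau p(\tau).
\]
Appendix A shows that
\begin{equation}\label{eq:tail}
(1+\tau^2)Q(\tau)+\EE(\xi_1-\tau)_+^2\le H(\tau)\qquad\text{for }\tau\ge1.
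\end{equation}
Fix $\delta\in(0,1/10)$ and define $\tau$ and $k$ by
\[
MH(\tau)=(1-3\delta)n,\qquad k=\lceil(1+\delta)MQ(\tau)\rceil .
\]
Since $H(1)>0.4$ and $m\ge3n$, we have $\tau>1$. Moreover, $\tau^2=O(\log m)=o(n)$. The Mills ratio bounds $\tau Q\le p\le(\tau+1/\tau)Q$ give $(1+\tau^2)Q\le H\le(2+\tau^2)Q$. Hence $MQ(\tau)\to\infty$, and $k\le n$ for large $n$.

Let $J$ index the $k$ largest $\gamma_j$, and put
\[
f=\Big(\sum_{j\in J}(\gamma_j)_+^2\Big)^{1/2}.
\]

\emph{Step 1: The event $f\ge(1-3\delta)\sqrt n$ is overwhelming.}
The sum $\sum_j\gamma_j^21_{\{\gamma_j>\tau\}}$ has mean $(1-3\delta)n$ and variance at most
\[
M\big(\tau^3p(\tau)+3H(\tau)\big)\le(\tau^2+3)n=o(n^2).
\]
By Chebyshev's inequality, w.h.p.~this sum is at least $(1-4\delta)n$ and at most $k$ of the $\gamma_j$ exceed $\tau$. So the median of $f$ is at least $\sqrt{(1-4\delta)n}$ for large $n$. As a maximum of $1$-Lipschitz functions of $\gamma$, the function $f$ is $1$-Lipschitz. The claim follows because $\sqrt{1-4\delta}>1-3\delta$.

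\emph{Step 2: The event that $v$ and the $\phi_j$, $j\in J$, lie in a common facet is overwhelming.}
Choose $\kappa\in(0,1/4)$ with $\big(\frac{1+2\kappa}{1-2\kappa}\big)^2(1+\delta)<1+2\delta$, and let
\[
T=\Big\{z\in\RR^M:\ \|z\|=1,\quad z_j\ge0\text{ for }j\notin J,\quad\sum_jz_j\le2\kappa\|z\|_1\Big\}.
\]
With $u=\tau/(1-2\kappa)$, every $z\in T$ satisfies
\[
\ip{\xi}{z}\le\sum_j(\xi_j-u)z_j+2\kappa u\|z\|_1\le\sum_{j\in J}|z_j|\big(|\xi_j-u|+2\kappa u\big)+\sum_{j\notin J}z_j(\xi_j-\tau)_+ .
\]
The inequalities of Cauchy--Schwarz and Jensen, followed by \eqref{eq:tail}, give for large $n$
\[
\omega(T)^2\le\Big(\frac{1+2\kappa}{1-2\kappa}\Big)^2k(1+\tau^2)+M\,\EE(\xi_1-\tau)_+^2\le(1+2\delta)MH(\tau)\le(1-\delta)n .
\]
By \eqref{eq:gordon}, the event $T\cap\ker\Gamma=\emptyset$ is overwhelming. Assume that it holds, together with \eqref{eq:norms}.

Suppose that the $\phi_j$, $j\in J\cup\{i\}$, lie in no common facet. Their centroid is then an interior point of $P_\Phi$, hence a convex combination of all frame elements with positive coefficients. Subtracting the two representations gives $d\in\RR^m$ with
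\[
\sum_{j\in I}d_j\phi_j=0,\qquad\sum_{j\in I}d_j=0,\qquad d_j>0\ \text{ for }j\notin J\cup\{i\}.
\]
Put $z_j=d_j/\|Z_j\|$ for $j\ne i$. Then $z\ne0$ and $\sum_{j\ne i}z_j(Z_j-\|Z_j\|v)=0$. The components orthogonal and parallel to $v$ read
\[
\Gamma z=0,\qquad\sum_{j\ne i}z_j\big(\|Z_j\|+\gamma_j\big)=0 .
\]
By \eqref{eq:norms}, the second equation implies $\sum_jz_j\le2\kappa\|z\|_1$. Thus $z/\|z\|\in T\cap\ker\Gamma$, a contradiction.

\emph{Step 3: A distant point of the star.}
Consider $y=\sum_{j\in J}(\gamma_j)_+Z_j$. By Step 2, it lies in the cone over a facet containing $v$. In the decomposition $y=-tv+w$ we have $t=f^2$. Given $\gamma$, the vector $w/f$ is standard Gaussian in $v^\perp$, so the event $\|w\|\le(1+\delta)f\sqrt n$ is overwhelming. Together with Step 1 this gives
\[
\frac{\|w\|}t\le\frac{1+\delta}{1-3\delta}.
\]
Since $\delta$ is arbitrary, \eqref{eq:cos} completes the proof.
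\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:II}]
Fix $\delta\in(0,1/10)$ and put
\[
\kappa=\delta^2,\qquad\beta=\sqrt{2\log(m/n)},\qquad b_0=(1+\delta)\beta,\qquad b=(1+2\delta)\beta .
\]
Note that $\beta\sim\eta_n\sqrt n$. The function $\rho(\gamma)=\big(\sum_j(\gamma_j-b_0)_+^2\big)^{1/2}$ is $1$-Lipschitz, and $\EE\rho^2\le me^{-b_0^2/2}=o(n)$. Hence the event $\rho(\gamma)\le\kappa\sqrt n$ is overwhelming. Fix such a $\gamma$ and let
\[
T=\Big\{\lambda\in\RR^M:\ \|\lambda\|=1,\quad\lambda\ge0,\quad\sum_j\lambda_j(\gamma_j-b)\ge0\Big\}.
\]
For $\lambda\in T$ we have
\begin{equation}\label{eq:sparse}
\delta\beta\|\lambda\|_1\le\sum_j\lambda_j(\gamma_j-b_0)\le\kappa\sqrt n .
\end{equation}
Since $\ip{\xi}{\lambda}\le b_0\|\lambda\|_1+\rho(\xi)$, it follows that
\[
\omega(T)\le(1+\delta)\delta\sqrt n+o(\sqrt n)\le\sqrt n/4
\]
whenever $T\neq\emptyset$. By \eqref{eq:gordon}, the event that $\|\Gamma\lambda\|\ge\sqrt n/2$ on $T$ is overwhelming. On this event,
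\begin{equation}\label{eq:reach}
\sum_j\lambda_j\gamma_j\le b\|\lambda\|_1+2\kappa\|\Gamma\lambda\|\qquad\text{for all }\lambda\ge0.
\end{equation}
Indeed, for unit vectors in $T$ this follows from \eqref{eq:sparse}, and for non-negative unit vectors outside $T$ it is immediate.

Now let $y=\sum_{j\in I}c_j\phi_j$ be a convex combination, and write $y=-tv+w$ with $w\perp v$. Setting $\lambda_j=c_j/\|Z_j\|$ for $j\ne i$, we have $w=\Gamma\lambda$ and $t\le\sum_j\lambda_j\gamma_j$. By \eqref{eq:norms}, $\|\lambda\|_1\le1/((1-\kappa)\sqrt n)$. Hence \eqref{eq:reach} gives, for large $n$,
\[
t\le(1+3\delta)\eta_n+2\delta^2\|w\| .
\]
W.h.p.~this holds for all $i\in I$ and $y\in P_\Phi$, and $r(\Phi)\ge(1-\delta)\eta_n$ by Proposition \ref{prop:ac}. If $y$ lies in the star of $v$ and $t>0$, then Lemma \ref{lem:facet}(ii) gives $\|w\|\ge(1-\delta)\eta_n$. Therefore
\[
\frac t{\|w\|}\le\frac{1+3\delta}{1-\delta}+2\delta^2 .
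\]
Points with $t\le0$ have $\cos(y,v)\ge0$, so the claim follows from \eqref{eq:cos}.
\end{proof}

A bias of $-1/\sqrt2$ is very conservative. By Theorem \ref{thm:I} and \eqref{eq:cap}, for any $\alpha\le\aD$ the inputs in $\Sp$ at which some neuron is inactive have measure at most $2^{-n/2+o(n)}$ w.h.p. At these widths, the PBE therefore certifies only layers that agree with a single affine map on all but an exponentially small part of the sphere.

\subsection{Exponential width}
At exponential width, $\aD_i$ is determined up to any fixed error by faces with boundedly many vertices. We describe these faces by their Gram matrices. Let $\one$ denote the all-ones vector. For a matrix $G$ indexed by $\{0,\dots,k\}$ and for $S\subseteq\{1,\dots,k\}$, let $G_S$ be the principal submatrix on $S\cup\{0\}$.

\begin{definition}[Admissible matrices]
Let $0<\eta<1$ and $k\ge1$. A symmetric matrix $G$ indexed by $\{0,\dots,k\}$ with unit diagonal is called $\eta$-admissible if
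\begin{align}
\det G_S&\ge(1-\eta^2)^{|S|}\quad\text{for all }\emptyset\ne S\subseteq\{1,\dots,k\},\label{eq:G1}\\
G&\succeq\eta^2\one\one^\top.\label{eq:G2}
\end{align}
We set
\[
\psi(G)=\min_{\lambda\ge0,\ \lambda\ne0}\frac{(G\lambda)_0}{\sqrt{\lambda^\top G\lambda}},\qquad\Lambda(\eta)=\inf\{\psi(G):k\ge1,\ G\text{ is $\eta$-admissible}\}.
\]
\end{definition}

An admissible $G$ is positive definite. It is thus the Gram matrix of linearly independent unit vectors $u_0,\dots,u_k$, and $\psi(G)$ is the minimum of $\cos(y,u_0)$ over their convex hull. Note that $\psi$ is continuous on positive definite matrices. Putting
\begin{equation}\label{eq:normal}
h=(\one^\top G^{-1}\one)^{-1/2},\qquad a=h\sum_{j=0}^k(G^{-1}\one)_j\,u_j,
\end{equation}
we obtain a unit vector $a$ with $\ip{a}{u_j}=h$ for all $j$, and \eqref{eq:G2} is equivalent to $h\ge\eta$. As the proof will show, \eqref{eq:G1} governs whether the configuration occurs in the frame, and \eqref{eq:G2} governs whether it spans a face.

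\begin{theorem}[Variational formula]\label{thm:exp}
Let $\Phi$ be a random frame with $m^{1/n}\to(1-\eta^2)^{-1/2}$ for some $0<\eta<1$. Then $\aD_i\to\Lambda(\eta)$ in probability for each fixed $i$.
\end{theorem}

Since the entries of $\aD$ are identically distributed, w.h.p.~all but $o(m)$ of them are close to $\Lambda(\eta)$.

\begin{proposition}\label{prop:Lambda}
The function $\Lambda$ satisfies $\Lambda(\eta)\le\max\{-\eta,2\eta^2-1\}$, and the following holds.
\begin{enumerate}[(i)]
\item For $\eta\ge1/2$ we have $\Lambda(\eta)=2\eta^2-1$.
\item For $\eta\le1/2$ and $k=\lfloor(1-\eta)^2/\eta^2\rfloor$ we have
\[
-\sqrt{\frac{1-\eta}2}\ \le\ \Lambda(\eta)\ \le\ -\frac{\eta}{\sqrt{\eta^2+(1-\eta^2)/k}} .
\]
The bounds coincide for $\eta=1/(1+\sqrt k)$, and both tend to $-1/\sqrt2$ as $\eta\to0$.
\item There is $\eta_*<1/2$ such that $\Lambda(\eta)=-\eta$ for $\eta_*\le\eta\le1/2$.
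\end{enumerate}
\end{proposition}

By (i), for $\eta\ge1/2$ random frames asymptotically attain the worst value that \eqref{eq:double} allows. By (iii), there is a range of widths below $(2/\sqrt3)^n$ in which exponentially more neurons make the typical estimate strictly worse.

\begin{proof}[Proof of Proposition \ref{prop:Lambda}]
For $k=1$, the off-diagonal entry $g=\max\{-\eta,2\eta^2-1\}$ gives an admissible matrix with $\psi=g$. On the other hand, \eqref{eq:normal} and Lemma \ref{lem:facet}(i) give $\Lambda(\eta)\ge2\eta^2-1$. This proves the first claim and (i).

For the lower bound in (ii), let $y=-tu_0+w$ lie in the convex hull of an admissible configuration, with $w\perp u_0$ and $t>0$. Condition \eqref{eq:G1} for singletons gives $\ip{u_j}{u_0}\ge-\eta$, so $t\le\eta$. By Lemma \ref{lem:facet}(ii),
\[
\frac{\|w\|}t\ge\frac{\eta}{\sqrt{1-\eta^2}}\cdot\frac{1+t}t\ge\sqrt{\frac{1+\eta}{1-\eta}},
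\]
and \eqref{eq:cos} gives the bound.

For the upper bound, take an orthonormal system $u_0,e_1,\dots,e_k$ and put $u_j=-\eta u_0+\sqrt{1-\eta^2}\,e_j$. Then \eqref{eq:G1} holds with equality and $h^{-2}=1+k\frac{1+\eta}{1-\eta}$. So \eqref{eq:G2} holds precisely when $k\le(1-\eta)^2/\eta^2$. The centroid of $u_1,\dots,u_k$ gives the stated value. The remaining claims of (ii) follow by substitution. Part (iii) is proved in Appendix B.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Put $v=\phi_i$. The Gram matrix of $s+1$ independent uniform unit vectors is independent of the first vector, and its off-diagonal entries have density
\begin{equation}\label{eq:gram}
c_{n,s}\,(\det G)^{(n-s-2)/2}
\end{equation}
on the positive definite matrices with unit diagonal \cite[Section 5.1]{Mui}. This set is bounded and the determinant has maximum one on it. Hence $c_{n,s}=e^{o(n)}$ for fixed $s$. Fix $\varepsilon>0$.

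\emph{Upper bound.}
For every $k$, the matrix $G^\circ=(1-\eta^2)\mathrm{Id}+\eta^2\one\one^\top$ satisfies \eqref{eq:G2} strictly. It also satisfies \eqref{eq:G1} strictly, since $\det G^\circ_S=(1-\eta^2)^{|S|}(1+|S|\eta^2)$. Move a nearly optimal admissible matrix slightly towards $G^\circ$. By the concavity of $\log\det$, we obtain a matrix $G^*$ and a number $h_0\in(\eta,1)$ with
\[
\psi(G^*)<\Lambda(\eta)+\varepsilon,\qquad G^*\succ h_0^2\one\one^\top,\qquad D_S:=\det G^*_S>(1-\eta^2)^{|S|}\quad(S\ne\emptyset).
\]
Let $D=\det G^*$, and choose $\delta>0$ with $e^{2\delta}(1-\eta^2)^{|S|}<D_S$ for all $S\ne\emptyset$. Let $\mathcal U$ be an open neighborhood of $G^*$ on which the first two inequalities persist and all principal minors change by a factor of at most $e^{\delta}$.

Choose $k$ disjoint groups of $\lfloor(m-1)/k\rfloor$ indices in $I\setminus\{i\}$. Consider the tuples $(j_1,\dots,j_k)$ with $j_\ell$ in the $\ell$-th group. Call a tuple \emph{good} if the Gram matrix of $(v,\phi_{j_1},\dots,\phi_{j_k})$ lies in $\mathcal U$, and let $N$ be the number of good tuples. By \eqref{eq:gram},
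\[
\EE N\ge m^kD^{n/2}e^{-o(n)} .
\]
Disjoint tuples are good independently of each other. Suppose that two tuples agree exactly in the positions $S\ne\emptyset$. Given $v$ and the vectors of the first tuple, the conditional density of the second Gram matrix is a quotient of two densities \eqref{eq:gram}, by rotation invariance. So if the first tuple is good, the second is good with conditional probability at most $(D/D_S)^{n/2}e^{\delta n+o(n)}$. It follows that
\[
\frac{\operatorname{Var}N}{(\EE N)^2}\le\sum_{S\ne\emptyset}m^{-|S|}D_S^{-n/2}e^{\delta n+o(n)}\to0,
\]
and $N\ge\EE N/2$ w.h.p.

For a good tuple, \eqref{eq:normal} gives a hyperplane through its $k+1$ vectors at distance $h>h_0$ from the origin. The conditional probability that another frame element lies on or beyond this hyperplane is at most $m\sigma(h_0)\to0$. By Markov's inequality, w.h.p.~this happens for fewer than $\EE N/2$ good tuples. Hence some good tuple spans a face together with $v$, and $\aD_i<\Lambda(\eta)+\varepsilon$.

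\emph{Lower bound.}
By Proposition \ref{prop:ac}, $r(\Phi)\ge\eta-o(1)$ w.h.p. For $\eta\ge1/2$ the claim follows from \eqref{eq:double}. Let therefore $\eta<1/2$, so that $\Lambda(\eta)<0$. Choose $\theta\in(0,1/2)$ with
\[
\sqrt{3\theta}+\theta<\eta\min\{\varepsilon,1\}/8 .
\]
There are a constant $L\in\mathbb N$ and a sequence $\delta_n\to0$ such that the following holds w.h.p.
\begin{enumerate}[(a)]
\item $r(\Phi)\ge\eta-\delta_n$.
\item Every cap $\{x\in\Sp:\ip{x}{b}\ge\eta+\theta\}$, $b\in\Sp$, contains at most $L$ frame elements.
\item For every $S\subseteq I\setminus\{i\}$ with $|S|\le L/\theta$, the Gram determinant of $v$ and $(\phi_j)_{j\in S}$ is at least $(1-\eta^2-\delta_n)^{|S|}$.
\end{enumerate}
For (b), take a $\theta/2$-net of $\Sp$ with at most $(1+4/\theta)^n$ points. By \eqref{eq:cap}, $m\sigma(\eta+\theta/2)\le e^{-cn}$ for some $c>0$. So (b) fails with probability at most $(1+4/\theta)^ne^{-cLn}$, which tends to zero if $L$ is large. With a fixed $\delta>0$ in place of $\delta_n$, property (c) follows from \eqref{eq:gram} and a union bound. It therefore also holds if $\delta_n\to0$ slowly enough.

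We claim that, for large $n$, every frame with (a)--(c) satisfies $\aD_i\ge\Lambda(\eta)-\varepsilon$. Suppose that there are counterexamples for infinitely many $n$. In each of them, choose a facet containing $v$ and a convex combination $y=\sum_jc_j\phi_j$ of its vertices with $\cos(y,v)<\Lambda(\eta)-\varepsilon$. Let $a$ be the outer unit normal of the facet and $h\ge\eta-\delta_n$ its distance from the origin. Split off the large coefficients by setting
\[
S=\{j\ne i:c_j>\theta/L\},\qquad y_1=\sum_{j\in S\cup\{i\}}c_j\phi_j,\qquad y_2=y-y_1,\qquad\mu=\sum_{j\notin S\cup\{i\}}c_j .
\]

We first show that $y_2$ is close to $\mu ha$. Let $x\perp a$ be a unit vector, and let $b$ be the unit vector in the direction of $ha+\sqrt{3\theta}\,x$. A vertex of the facet with $\ip{\phi_j}{x}\ge\sqrt{3\theta}$ satisfies $\ip{\phi_j}{b}\ge\sqrt{h^2+3\theta}\ge\eta+\theta$ for large $n$. By (b) there are at most $L$ such vertices, so $\ip{y_2}{x}\le\sqrt{3\theta}+\theta$. As $\ip{y_2}{a}=\mu h$, we conclude that
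\[
\|y_2-\mu ha\|\le\sqrt{3\theta}+\theta .
\]
Since $\|y\|\ge h\ge\eta/2$, the vector $y'=y_1+\mu ha$ is non-zero and satisfies
\[
\cos(y',v)\le\cos(y,v)+2\|y-y'\|/\|y\|<\Lambda(\eta)-\varepsilon/2<0 .
\]

Next we remove the term $\mu ha$. Write $y_1=-t_1v+w_1$, $y'=-t'v+w'$, and $a=hv+a'$, where $w_1,w',a'\perp v$. Then $t_1=t'+\mu h^2\ge t'>0$. From $\ip{a}{y_1}=(1-\mu)h$ we get $\ip{a'}{w_1}=h(1-\mu+t_1)\ge0$, and hence $\|w'\|=\|w_1+\mu ha'\|\ge\|w_1\|$. By \eqref{eq:cos}, $\cos(y_1,v)\le\cos(y',v)$.

Thus $S\ne\emptyset$, and the Gram matrix $G^{(n)}$ of $v$ and $(\phi_j)_{j\in S}$ has $\psi(G^{(n)})<\Lambda(\eta)-\varepsilon/2$. All these vectors have inner product $h$ with $a$, so $G^{(n)}\succeq h^2\one\one^\top$. Since $|S|\le L/\theta$, a subsequence of the $G^{(n)}$ has constant size and converges. By (a) and (c), the limit $G$ is $\eta$-admissible. But $\psi(G)\le\Lambda(\eta)-\varepsilon/2$, contradicting the definition of $\Lambda$.
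\end{proof}

\subsection{Zero bias}
The PBE certifies the layer with zero bias precisely when $\aD_i\ge0$ for all $i$. We can now locate the width at which this starts to happen.

\begin{corollary}\label{cor:threshold}
Let $\Phi$ be a random frame and $0<\varepsilon<\sqrt2-1$.
\begin{enumerate}[(i)]
\item If $3n\le m\le(\sqrt2-\varepsilon)^n$, then $\aD_1<0$ w.h.p.
\item If $m\ge(\sqrt2+\varepsilon)^n$, then w.h.p.~$\aD_i>0$ for all $i\in I$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), we may pass to subsequences along which $m^{1/n}$ converges. If the limit is one, apply Theorem \ref{thm:I}. Otherwise Theorem \ref{thm:exp} applies with $\eta<1/\sqrt2$, and $\Lambda(\eta)<0$ by Proposition \ref{prop:Lambda}.

For (ii), apply Proposition \ref{prop:ac} to the first $\lceil(\sqrt2+\varepsilon)^n\rceil$ elements. This gives $r(\Phi)>1/\sqrt2$ w.h.p., and the claim follows from \eqref{eq:double}.
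\end{proof}

\section{Acute Frames}\label{sec:acute}
The frame consisting of an orthonormal basis and its negative has $\aD=\mathbf 0$, so it is certified at zero bias with no margin. For a strictly positive estimate, random frames need exponentially many elements. It remains to see whether this cost is due to the method or to the randomness.
\begin{center}
\textit{\textbf{Q2:} Can the PBE be positive for a frame of polynomial size?}
\end{center}
For a finite set $X\subset\RR^n$ and $x\ne0$, let $h_X(x)=\max_{\phi\in X}\ip{x}{\phi}$, and let $A_X(x)$ be the set of maximizers.

\begin{definition}[Acute frames]
An omnidirectional frame $\Phi\subset\Sp$ is called acute if $\ip{\phi}{\phi'}>0$ for all $x\ne0$ and all $\phi,\phi'\in A_\Phi(x)$.
\end{definition}

Equivalently, any two vertices of a common facet have a positive inner product. By \eqref{eq:pbe}, a frame is acute if and only if $\aD_i>0$ for all $i$.

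\subsection{A construction of quadratic size}

\begin{theorem}[Small acute frames]\label{thm:acute}
For all $n\ge2$ and $m\ge n(n+3)/2$, the acute frames form a non-empty open subset of $\Sp^m$.
\end{theorem}
\begin{proof}
We first show openness. Omnidirectionality is an open condition. Suppose that omnidirectional frames that are not acute converge to $\Phi$. Along a subsequence, the violating pair of indices is constant and the corresponding unit vectors $x$ converge. In the limit, this pair violates the definition for $\Phi$.

Repeating an element preserves acuteness, so it remains to treat $m=n(n+3)/2$. We construct by induction on $n\ge1$ sets $U\subseteq X\subset\Sp\subset\RR^n$ such that $|U|=n+1$, $|X|=n(n+3)/2$, and, for every $x\ne0$,
\begin{equation}\label{eq:ind}
h_U(x)>0\qquad\text{and}\qquad\ip{\phi}{\phi'}>0\quad\text{for all }\phi\in A_X(x),\ \phi'\in A_X(x)\cup A_U(x).
\end{equation}
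Then $X$ is acute. For $n=1$ take $U=X=\{-1,1\}$.

Given $U$ and $X$ in $\RR^n$, let $\mu\in(0,1]$ be the smallest of the finitely many inner products in \eqref{eq:ind}. Put $\delta=r(X)/3$ and $\varepsilon=\delta\mu/3$. In $\RR^n\times\RR$ we take the north pole, a copy of $X$ just above the equator, and a small copy of $U$ around the south pole:
\[
q=(0,1),\qquad W=\big\{(\sqrt{1-\varepsilon^2}\,\phi,\ \varepsilon):\phi\in X\big\},\qquad V=\big\{(\delta u,\ -\sqrt{1-\delta^2}):u\in U\big\}.
\]
Set $U'=\{q\}\cup V$ and $X'=U'\cup W$. Then $|U'|=n+2$ and $|X'|=(n+1)(n+4)/2$.

Let $z=(x,s)\ne0$. We have $h_{U'}(z)>0$, using $q$ if $s>0$ and $V$ if $s\le0$. Any two points of $V$ have inner product at least $1-2\delta^2>0$. If $x=0$, then $A_{X'}(z)$ and $A_{U'}(z)$ both equal $\{q\}$ or both equal $V$, so \eqref{eq:ind} holds.

Now let $x\ne0$. The sets $W$ and $V$ each have constant last coordinate. Hence an element of $A_{X'}(z)\cup A_{U'}(z)$ that lies in $W$ comes from $A_X(x)$, and one that lies in $V$ comes from $A_U(x)$. We check the remaining types of pairs of distinct points in \eqref{eq:ind}.
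\begin{itemize}
\item Two points of $W$ have inner product at least $(1-\varepsilon^2)\mu+\varepsilon^2>0$.
\item A point of $W$ and $q$ have inner product $\varepsilon>0$.
\item A point of $W$ and a point of $V$ have inner product at least $\delta\mu/2-\varepsilon>0$.
\item The pair cannot consist of $q$ and a point of $V$. Indeed, both would lie in $A_{U'}(z)$, so that $s=\delta h_U(x)-s\sqrt{1-\delta^2}$. This gives $0<h_{U'}(z)=s\le\delta\|x\|$, whereas $h_W(z)\ge r(X)\|x\|/2>\delta\|x\|$. So neither point would lie in $A_{X'}(z)$.
\end{itemize}
Thus $U'$ and $X'$ satisfy \eqref{eq:ind}.
\end{proof}

By openness, the frame can be chosen full-spark with a simplicial inscribing polytope. The dihedral angles of the polar of $P_\Phi$ are $\pi-\arccos\ip{\phi_i}{\phi_j}$, where $\phi_i$ and $\phi_j$ span an edge of $P_\Phi$. This gives a purely geometric consequence.

\begin{corollary}
For every $n\ge2$ there is a polytope in $\RR^n$ with $n(n+3)/2$ facets, circumscribed about $\BB$, all of whose dihedral angles are strictly obtuse.
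\end{corollary}

\subsection{Necessary width}
The general bound below is the classical hemisphere count that goes back to Gale \cite{Gal}.

\begin{proposition}
An acute frame in $\RR^n$ has at least $3n-1$ elements, and an acute frame in $\RR^3$ has at least nine. In particular, Theorem \ref{thm:acute} is sharp for $n=2$ and $n=3$.
\end{proposition}
\begin{proof}
For $x\ne0$, all vertices of a facet whose cone contains $x$ have a positive inner product with $x$. So every open hemisphere contains at least $n$ frame elements. Applying this to both sides of a linear hyperplane through $n-1$ elements gives $m\ge3n-1$.

For $n=3$, we may assume by openness that $P_\Phi$ is simplicial with $m\ge8$ vertices, so that it has $3m-6$ edges. The open hemisphere around $-\phi_i$ contains three vertices, none of which is adjacent to $\phi_i$. Every degree is therefore at most $m-4$. Hence $6m-12\le m(m-4)$, which excludes $m=8$.
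\end{proof}

\subsubsection*{Remarks on the limitations}
Three points are not settled here. At a fixed redundancy $m/n\ge3$ we bound the PBE by $-1/\sqrt2+o(1)$ but do not determine its limit. For general $\eta<1/2$ we have the variational formula and the bounds of Proposition \ref{prop:Lambda}, but no closed form for $\Lambda(\eta)$. Finally, for $n\ge4$ the smallest size of an acute frame is only shown to lie between $3n-1$ and $n(n+3)/2$.

\section{Conclusion}
We have determined what the polytope bias estimation returns for wide random ReLU layers in high dimensions. Across all widths that are superlinear and subexponential, the answer is $-1/\sqrt2$ for every neuron. The estimate reaches zero only at about $2^{n/2}$ neurons, although linear width suffices for injectivity. The obstacle to using the PBE at random initialization is therefore geometric as well as computational: even an exactly computed convex hull joins each weight vector to vectors that point far away from it. Designed weights can avoid this with quadratically many neurons. It would be interesting to know whether $n(n+3)/2$ is the minimal size of an acute frame in every dimension.

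\section*{Appendix}

\subsection*{A - A Gaussian Tail Inequality}
We prove \eqref{eq:tail}. Since $\EE(\xi_1-\tau)_+^2=(1+\tau^2)Q(\tau)-\tau p(\tau)$, the claim is equivalent to
\[
R(\tau):=\frac{2\tau\,p(\tau)}{1+2\tau^2}-Q(\tau)\ge0\qquad\text{for }\tau\ge1 .
\]
Differentiation gives
\[
R'(\tau)=\frac{3-2\tau^2}{(1+2\tau^2)^2}\,p(\tau).
\]
So $R$ increases on $[1,\sqrt{3/2}]$ and then decreases to its limit zero. It remains to note that $R(1)>0$, because $\frac23p(1)>0.161$ and $Q(1)<0.159$.

\subsection*{B - Non-monotonicity of the Limit}
\begin{proof}[Proof of Proposition \ref{prop:Lambda}(iii)]
We know that $\Lambda(\eta)\le-\eta$ for $\eta\le1/2$, with equality at $\eta=1/2$. If the claim fails, there is a sequence $\eta\uparrow1/2$ with $\eta$-admissible configurations $u_0,\dots,u_k$ and convex combinations $y=\sum_j\lambda_ju_j$ such that $\cos(y,u_0)<-\eta$. Here $k$ may vary, and all error terms below are uniform in $j$. By \eqref{eq:cos} we may assume that $\lambda_0=0$.

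Write $y=-tu_0+w$ with $w\perp u_0$, so that $0<t\le\eta$. The assumption and Lemma \ref{lem:facet}(ii) give
\[
\frac{t\sqrt{1-\eta^2}}{\eta}>\|w\|\ge\frac{\eta(1+t)}{\sqrt{1-\eta^2}} .
\]
Hence $t>\eta^2/(1-2\eta^2)$, so $t\to1/2$, $\|w\|\to\sqrt3/2$, and $\|y\|\to1$. For distinct $j,\ell\ge1$, condition \eqref{eq:G1} gives
\[
1-\ip{u_j}{u_\ell}^2\ge\det G_{\{j,\ell\}}\ge9/16 .
\]
These inner products are thus bounded away from one, and $\|y\|\to1$ forces $\sum_j\lambda_j^2\to1$. After relabeling, $\lambda_1\to1$.

It follows that $\ip{u_0}{u_1}\to-1/2$ and $\|u_0+u_1\|\to1$. The unit vector $a$ from \eqref{eq:normal} satisfies $\ip{a}{u_0+u_1}=2h\ge2\eta$. Therefore $h\to1/2$ and $\|a-(u_0+u_1)\|\to0$.

Let $\Pi$ be the orthogonal projection onto the span of $u_0$ and $u_1$. For $j\ge2$,
\[
\big(1-\ip{u_0}{u_1}^2\big)\big(1-\|\Pi u_j\|^2\big)=\det G_{\{1,j\}}\ge9/16,
\]
so $\|\Pi u_j\|\le1/2+o(1)$. At the same time, $\ip{\Pi u_j}{u_0+u_1}=\ip{u_j}{a}+o(1)=1/2+o(1)$. Consequently,
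\[
\Pi u_j=\tfrac12(u_0+u_1)+o(1).
\]
Eventually every $\Pi u_j$, and hence $\Pi y$, lies in the cone spanned by $u_0$ and $u_1$. On this cone the cosine with $u_0$ is at least $\ip{u_1}{u_0}\ge-\eta$. Thus
\[
\ip{y}{u_0}=\ip{\Pi y}{u_0}\ge-\eta\|\Pi y\|\ge-\eta\|y\|,
\]
a contradiction.
\end{proof}

\end{document}
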